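# Constrained Clause Sets Saturated by Ordered Resolution with Selection Need Not Have Computable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of Horn clauses with linear arithmetic constraints that is saturated by hierarchic ordered resolution, under a predicate-based ordering and without the empty clause, has a model definable in linear arithmetic. We show that without the Horn restriction, and with selection of negative literals, such a set need not have any computable model. This holds over the integers, the rationals and the reals. Over the integers, the model classes of such sets are, up to auxiliary predicates, exactly the nonempty effectively closed classes, even if redundancy is restricted to subsumption and tautologies. We also give model constructions, governed by a depth that counts the strata of the ordering from the first disjunctive one. Depth 0 guarantees a model definable in linear arithmetic, depth 1 decidable clause evaluation, and depth 2 a computable model. Over the integers, each guarantee fails at the next depth.

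## 1 Introduction

Function-free clauses with linear arithmetic constraints are a common language for verification conditions. Hierarchic superposition [3,4] is refutationally complete for them, and on this fragment it amounts to ordered resolution with selection. If the calculus stops without finding the empty clause, the input is satisfiable. To learn why the proof attempt failed, one would then like to query a model.

Bromberger, Leutgeb and Weidenbach [5] show how to do this for Horn clauses. From a finite saturated set they compute a linear arithmetic formula for each predicate, and these formulas define the least model. Their representation meets the postulates of Fermüller and Leitsch [6,7], in particular the *atom test* and *clause evaluation*. They pose the removal of the Horn restriction as a challenge.

We show that for the calculus with selection no such extension exists, whichever model is chosen and however it is represented. There are three main results.

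1. Over the integers, the rationals and the reals, there is a finite saturated set without the empty clause each of whose models computes a complete consistent extension of Peano arithmetic. None of its models has a decidable atom test (Theorem 19).

2. Over the integers, the model classes of finite saturated sets without the empty clause are, up to auxiliary predicates, exactly the nonempty effectively closed classes (Theorem 15). Every satisfiable finite clause set can be effectively replaced by a saturated one with the same models on the original predicates (Corollary 16). Only subsumption and tautology deletion are needed, so saturation of these sets can be checked mechanically.

3. Model construction remains possible when disjunctive choices occur near the top of the ordering. We divide the predicates into strata and count these from the first one with a disjunctive choice. This *depth* gives the following guarantees in all three arithmetics (Theorem 9). Over the integers, each fails at the next depth (Theorem 12).

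| Depth | Model that can be constructed |
|---|---|
| 0 (includes Horn) | definable in linear arithmetic |
| 1 | with decidable clause evaluation |
| 2 | with a decidable atom test |

Selection is not essential for the first two results. They also hold without it, for the literal ordering of [5], if maximality is determined on the instances that satisfy the constraint (Proposition 20). The rule as stated in [5] has no selection and ignores constraints when determining maximality, so it performs more inferences. For that rule we prove the negative result over a decidable extension of integer arithmetic (Theorem 21). Over linear arithmetic itself we leave that case open.

Models have been extracted from saturated first-order clause sets under various restrictions by Peltier [15], Horbach and Weidenbach [8], Lynch [11], and Janota, Rawson and Schulz [9]. Queries to the particular model defined by the superposition model operator can be undecidable [8,19], but this leaves room for choosing a simpler model. Our lower bounds apply to all models. Satisfiable constrained clause sets without computable models are known from nonrecursive tilings [13]. The difficulty is to obtain one that is finitely saturated. Our key step is a saturated set of six clause schemata that forces maximal matchings between finite sets. Different models choose different matchings, but every choice reveals which set is larger, and this suffices to define multiplication.

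Section 2 fixes notation. Section 3 gives the model constructions, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries and Notation

### 2.1 Bernays–Schönfinkel with Linear Arithmetic

LA stands for one of LIA, LQA and LRA, with universe $\mathcal U=\mathbb Z$, $\mathbb Q$ or $\mathbb R$. Truth of LA sentences is decidable.

A *constrained clause* $\Lambda\parallel C$ consists of a quantifier-free LA formula $\Lambda$ and a disjunction $C$ of literals over free predicates, with variables as arguments. Arithmetic terms in atoms abbreviate fresh variables constrained to equal them. Boolean constraints are a convenience, since a clause can be split into clauses with conjunctive constraints. All sets of constrained clauses are finite.

An *instance* of $\Lambda\parallel C$ is the set of ground literals $C\beta$, where $\beta$ assigns values in $\mathcal U$ to the variables and satisfies $\Lambda$. When we write an instance as $C\lor L$, we assume $L\notin C$. We write $\square\notin N$ if no instance of $N$ is empty.

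A *difference constraint* over $\mathbb Z$ is a Boolean combination of atoms $s<t+k$, where $k\in\mathbb Z$ and $s,t$ are variables or $0$.

### 2.2 Ordering Literals and Clauses

Each clause set comes with a total precedence on its predicates, divided into consecutive *strata* $1,2,\dots$. A literal whose predicate lies in stratum $i$ has *rank* $2i$ if it is positive and $2i+1$ if it is negative.

The order $\prec$ compares ground literals by rank, then by precedence, and then lexicographically by a well-order $\prec_{\mathcal U}$ on the arguments. Of two ground clauses, the larger is the one containing the greatest literal of their symmetric difference. This is a well-order. Our results hold for every choice of $\prec_{\mathcal U}$.

Unless stated otherwise, each predicate in the sets we construct forms its own stratum. This gives the literal ordering of [5].

### 2.3 Hierarchic Resolution, Redundancy and Saturation

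Some negative literals of a clause may be marked as *selected*. Instances inherit the marks.

**Definition 1 (Eligible Literal).** If a clause has selected literals, these are its *eligible* literals. Otherwise its literals of greatest rank are eligible. A clause is *generating* if it has an eligible positive literal.

Thus the eligible literals of a generating clause are positive and lie in one stratum, and its other literals lie in lower strata.

**Definition 2 (Resolution).** If $A$ is eligible in the instance $C\lor A$ and $\neg A$ is eligible in the instance $\neg A\lor D$, their *resolvent* is $C\lor D$.

With no selection and one predicate per stratum, this is the ground form of the rule in [5]. There a literal is maximal if some grounding, regardless of the constraint, makes it maximal. Giving all variables the same value does this for every literal of greatest rank.

**Definition 3 (Saturation).** $N$ is *saturated* if every resolvent $E$ of two instances of $N$ follows from instances of $N$ that are $\preceq E$. It is *subsumption-saturated* if every such resolvent is a tautology or contains an instance of $N$.

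Subsumption-saturation implies saturation. It is decidable, since it is expressed by an LA sentence.

Treating instances as sets builds in factoring. For a calculus on multisets, add the finitely many factors of each clause to our examples. Since eligibility ignores arguments, further restrictions such as strict maximality only remove inferences.

### 2.4 Interpretations and Computability

An *interpretation* assigns truth values to the ground atoms over $\mathcal U$. It is

- *symbolic* if every predicate is defined by an LA formula;
- *clause-decidable* if the set of constrained clauses true in it is decidable;
- *computable* if the set of true ground atoms with rational arguments is decidable.

Each property implies the next.

Fix finitely many predicates, at least one of positive arity, and an effective enumeration without repetitions of their ground atoms over $\mathbb Z$ or $\mathbb Q$. Interpretations then correspond to infinite bit sequences. A class of interpretations is *effectively closed* if it is the set of infinite paths of a computable tree $\mathcal T\subseteq\{0,1\}^*$.

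A *bounded formula* over $\mathbb Z$ is built from constraints and atoms whose arguments are variables or numerals. It may use Boolean connectives and quantifiers $\exists z\,(0\le z<y\land\dots)$, where $y$ is a variable. We use three standard facts, writing c.e. for computably enumerable.

**(F1)** Let $W^Y\subseteq\mathbb N^d$ be c.e. uniformly in an oracle $Y\subseteq\mathbb N$. One can compute a bounded formula $\theta$, using difference constraints, $Y$, and the graphs of $+$ and $\cdot$ on $\mathbb N$, such that $W^Y=\{\vec x\mid\exists z\ge0\ \theta(\vec x,z)\}$ for every $Y$. This is the usual arithmetization of computations [14], with $z$ also bounding the values of all terms.

**(F2)** Every c.e. subset of $\mathbb N$ is defined by an existentially quantified conjunction of linear equations and equations $xy=z$ over $\mathbb N$ [12].

**(F3)** The complete consistent extensions of Peano arithmetic, or *completions of PA*, are the paths of an infinite computable binary tree. None is computable, and each computes a path through every infinite computable binary tree [10,17].

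## 3 Model Construction

Throughout this section, $N$ is saturated and $\square\notin N$. We interpret one stratum at a time. Without the Horn restriction there may be many minimal choices at each step. We first show that all of them lead to models, and then use this freedom to find one that can be queried.

**Definition 4 (Perfect Interpretation).** Fix a stratum $i$ and an interpretation of the lower strata. Consider a generating instance whose eligible literals lie in stratum $i$ and whose other literals are false. Its set of eligible atoms is a *residue*.

A set $Y$ of ground atoms of stratum $i$ is *free* if it contains no residue as a subset. A free set $Y$ *blocks* $A$ if $Y\cup\{A\}$ is not free. An interpretation is *perfect* if, in every stratum, its false atoms form a maximal free set.

Residues are finite, so every free set extends to a maximal one. Hence perfect interpretations exist. The notion comes from Przymusinski [16], and the next proof adapts the argument of Bachmair and Ganzinger [1,2].

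**Proposition 5.** *Every perfect interpretation is a model of $N$.*

*Proof.* Otherwise take a least false instance. It is nonempty, and by freeness it is not generating. So it has the form $\neg A\lor D$ with $\neg A$ eligible and $A$ true.

By maximality, the false atoms of the stratum of $A$ block $A$. This gives a generating instance $C\lor A$ with $A$ eligible and $C$ false. The resolvent $C\lor D$ is false. It is smaller than $\neg A\lor D$, because all literals of $C$ have smaller rank than $\neg A$. By saturation, some instance $\preceq C\lor D$ is false, a contradiction. ∎

**Definition 6 (Depth).** A stratum is *disjunctive* if some generating clause has at least two eligible literals in it. The *depth* of $N$ is the number of strata from the lowest disjunctive one to the top, inclusive. It is $0$ if no stratum is disjunctive.

Horn sets have depth 0. Symbolic models can be lost already at depth 1.

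**Example 7 (No Symbolic Model).** Put $F_1,F_2,F_3$ in one stratum, and read $F_i(x)$ as "$x$ does not have color $i$". For $x>0$ take the clauses
$$F_i(x)\lor F_j(x)\quad(i\ne j),\qquad F_i(x)\lor F_i(2x).$$
Call two atoms *neighbors* if they form an instance of one of these. Also take, for $x>0$, all clauses $L_1\lor L_2\lor L_3$ in which each $L_i$ is $\neg F_i(x)$ or a neighbor of $F_i(x)$, and at least one $L_i$ is negative.

A resolvent either has this last form again or consists of neighbors $L_1,L_2,L_3$ of $F_1(x),F_2(x),F_3(x)$. In the second case it contains a binary clause of the set. Indeed, if $L_i=F_j(x)$, then $L_i$ and $L_j$ are neighbors. Otherwise each $L_i$ is $F_i(2x)$ or $F_i(x/2)$, and two of them have the same argument. So the set is subsumption-saturated.

In every model, each $x>0$ has exactly one color, and $2x$ has a different one. An LA-definable coloring is constant on all sufficiently large multiples of some positive integer. Hence no model is symbolic. ∎

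The next construction uses the finite extension method of computability theory [14]. It settles every possible query by committing finitely many atoms to be false.

**Proposition 8.** *Suppose the strata below $i$ are interpreted by given LA formulas. One can compute an algorithm that decides truth of constrained clauses over the strata $\le i$, in some extension whose false atoms in stratum $i$ form a maximal free set.*

*Proof.* Enumerate these clauses as $K_1,K_2,\dots$. Say that a free set $Y$ *refutes* $K$ if $K$ has an instance such that

- its literals from lower strata are false;
- its positive atoms from stratum $i$ belong to $Y$;
- its negated atoms from stratum $i$ are blocked by $Y$.

We construct finite free sets $\emptyset=Y_0\subseteq Y_1\subseteq\cdots$ of atoms with rational arguments. At step $j$, ask whether some finite free $Y\supseteq Y_{j-1}$ refutes $K_j$.

This question is decidable. Let $w\ge1$ bound the length of the clauses of $N$. Each literal of $K_j$ needs at most $w$ atoms of $Y$ as witnesses, and subsets of free sets are free. So it suffices to add at most $w|K_j|$ atoms to $Y_{j-1}$. Once their predicates are chosen, freeness and refutation are LA formulas in their arguments. The question is therefore a finite disjunction of LA sentences.

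If the answer is yes, there is a witness with rational arguments. Over $\mathbb R$ this holds because $\mathbb Q$ is an elementary substructure. Find such a witness by enumeration, call it $Y_j$, and declare $K_j$ false. If the answer is no, put $Y_j=Y_{j-1}$ and declare $K_j$ true.

Let $Y^*$ be any maximal free set containing $\bigcup_jY_j$, and make exactly its atoms false. If $K_j$ was declared false, its refuted instance is false, since no atom blocked by $Y_j$ belongs to $Y^*$.

Conversely, suppose an instance of $K_j$ is false. Its positive atoms from stratum $i$ lie in $Y^*$. By maximality, each of its negated atoms from that stratum is blocked by a finite subset of $Y^*$. Together with $Y_{j-1}$, these atoms and subsets form a finite free set that refutes $K_j$. So $K_j$ was declared false.

To evaluate $K_j$, run the first $j$ steps. ∎

**Theorem 9 (Effective Construction).** *Let $N$ be saturated over LIA, LQA or LRA, with $\square\notin N$. From $N$ one can effectively construct*

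1. *a symbolic model, if $N$ has depth 0;*
2. *a clause-decidable model, if $N$ has depth at most 1;*
3. *a computable model, if $N$ has depth at most 2.*

*Proof.* Below the first disjunctive stratum all residues are singletons. There a perfect interpretation must define $P(\vec x)$ by the disjunction, over the generating clauses $\Lambda\parallel C\lor P(\vec y)$ with $P(\vec y)$ eligible, of
$$\exists\vec v\,(\vec x=\vec y\land\Lambda\land\neg C).$$
Here $\vec v$ lists the variables of the clause, and lower predicates are replaced by their definitions. This is the construction of [5], and with Proposition 5 it proves (1). Applying Proposition 8 to the first disjunctive stratum proves (2).

For (3), one stratum remains above a clause-decidable interpretation. Let $Y$ be a finite set of its atoms with rational arguments. Then $Y$ is free exactly when the following holds for every generating clause $\Lambda\parallel C\lor A_1\lor\dots\lor A_k$ with eligible atoms $A_1,\dots,A_k$ in that stratum: the clause
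$$\Lambda\land A_1\in Y\land\dots\land A_k\in Y\ \parallel\ C$$
is true. Membership in $Y$ is an LA constraint, so this is decidable.

Enumerate the atoms with rational arguments, and add each to the set of false atoms if that set stays free. Over $\mathbb Z$ and $\mathbb Q$ the result is maximal. Over $\mathbb R$, extend it to a maximal free set. This adds no rational atom, because rejected atoms remain blocked. Proposition 5 applies. ∎

Over $\mathbb Z$ and $\mathbb Q$, the algorithms in (2) and (3) specify a single model. Over $\mathbb R$, all choices of the final maximal extension agree on the queries concerned.

## 4 Limits of Model Construction

We work over $\mathbb Z$ until Section 4.3.

### 4.1 Counting by Maximal Matchings

For $x,y,u\in\mathbb N$, the set
$$\Delta(x,y,u)=\big([0,x)\times[0,y)\big)\cup\big(\{x\}\times[0,u)\big)\subseteq\mathbb N^2$$
has $xy+u$ elements. For $p=(x,y,u,x',y',u')\in\mathbb N^6$, consider the complete bipartite graph with sides
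$$V_0(p)=\{0\}\times\Delta(x,y,u),\qquad V_1(p)=\{1\}\times\Delta(x',y',u').$$
Its vertices lie in the box $\{0,1,2\}\times[0,\max p]^2$, which we order lexicographically. Let $w^+$ be the successor of a non-final point $w$ of the box. The least point is $o=(0,0,0)$, and $\infty=(2,0,0)$ is greater than every vertex.

We use predicates $F\prec S$, each of arity 12, and suppress their first six arguments $p$. For an edge $e=\{a,b\}$ with $a\in V_0(p)$, write $F(e)$ for $F(a,b)$. The intended meaning of $F(e)$ is "$e$ is not in the matching". That of $S(a,w)$ is "$a$ has a partner below $w$".

**Definition 10 (Matching Clauses).** The set $M$ has the following instances, for all $p\in\mathbb N^6$, vertices $a,b$ on either side, and points $w$ of the box.

| | Clause | Condition |
|---|---|---|
| M1 | $F(e)\lor F(e')$ | $e\ne e'$ are edges with a common vertex |
| M2 | $F(\{a,b\})\lor S(a,w)$ | $\{a,b\}$ is an edge and $b<w$ |
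| M3 | $\neg S(a,o)$ | |
| M4 | $\neg S(a,w^+)\lor S(a,w)$ | $\{a,w\}$ is not an edge |
| M5 | $\neg S(a,w^+)\lor S(a,w)\lor\neg F(\{a,w\})$ | $\{a,w\}$ is an edge |
| M6 | $\neg F(\{a,b\})\lor S(a,\infty)\lor S(b,\infty)$ | $\{a,b\}$ is an edge |

The negative literal of M6 is selected, and nothing else is.

All conditions, including membership in the box and the successor relation, are difference constraints. So $M$ is a finite set of constrained clauses. It has depth 2.

**Proposition 11.** *$M$ is subsumption-saturated. In every model of $M$, and for every $p\in\mathbb N^6$,*
$$xy+u>x'y'+u'\iff\exists a\in V_0(p)\ \neg S(p,a,\infty).\tag{1}$$

*Proof.* The generating clauses are M1, with its $F$-literals eligible, and M2, with its $S$-literal eligible. The eligible negative literals are $\neg S$ in M3–M5 and $\neg F$ in M6. This leaves four cases.

- M2 and M3 have no resolvent, since no vertex is below $o$.
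- M2 and M4 give $F(\{a,b\})\lor S(a,w)$ with $b\le w$. Since $\{a,w\}$ is not an edge, $b<w$. This is an instance of M2.
- M2 and M5 give $F(\{a,b\})\lor S(a,w)\lor\neg F(\{a,w\})$ with $b\le w$. This is a tautology if $b=w$, and contains an instance of M2 otherwise.
- M1 and M6 give $F(e')\lor S(a,\infty)\lor S(b,\infty)$, where $e'$ contains $a$ or $b$. This contains an instance of M2.

Now fix a model. By M1, the edges with $F$ false form a matching. By M2, $S(a,w)$ holds whenever $a$ has a partner below $w$. The converse follows from M3–M5 by induction along the finite box. So $S(a,\infty)$ says that $a$ is matched, and by M6 no edge has two unmatched endpoints.

If $|V_0(p)|>|V_1(p)|$, some vertex of $V_0(p)$ is unmatched. Conversely, suppose a vertex of $V_0(p)$ is unmatched. Then every vertex of $V_1(p)$ is matched, so $|V_1(p)|<|V_0(p)|$. ∎

**Theorem 12 (Sharpness).** *Over LIA there are saturated sets without the empty clause*

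1. *of depth 1 with no symbolic model;*
2. *of depth 2 with no clause-decidable model;*
3. *of depth 3 with no computable model.*

*The first two are subsumption-saturated.*

*Proof.* Example 7 proves (1).

The equation $xy=z$ is equivalent to $xy+1>z\land z+1>xy$. By (F2) and equivalence (1), every c.e. set $K\subseteq\mathbb N$ therefore has an existential definition that is a conjunction of linear constraints and negative $S$-literals. The same definition works in every model of $M$. Negating it gives a clause $\Lambda_K\parallel C_K$, with only positive $S$-literals and a distinguished variable $m$. In every model of $M$,
$$n\in K\iff\text{the clause }\ \Lambda_K\land m=n\parallel C_K\ \text{ is false}.$$
Taking $K$ undecidable shows that $M$ witnesses (2).

For (3), take disjoint c.e. sets $K_0,K_1$ that no computable set separates. Add a nullary predicate $T$ to the stratum of $S$, above $S$ in the precedence, and a unary predicate $Q$ in a third stratum. Add to $M$ the clauses
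$$T,\qquad\Lambda_{K_1}\parallel C_{K_1}\lor\neg T\lor Q(m),\qquad\Lambda_{K_0}\parallel C_{K_0}\lor\neg Q(m).$$
The only new resolvents are $C_{K_1}\beta\lor C_{K_0}\gamma\lor\neg T$ with $m\beta=m\gamma$. They follow from $M$, because $K_0\cap K_1=\emptyset$. They are larger than all instances of $M$, because they contain $\neg T$. So the set is saturated. In every model, $Q$ contains $K_1$ and is disjoint from $K_0$. ∎

The last example uses a redundancy that a prover could hardly detect. We now obtain a stronger conclusion from subsumption and tautologies alone, using more strata.

### 4.2 The Model Classes of Saturated Sets

We repeatedly add a fresh predicate $R$ as a new top stratum, together with clauses that all contain $R$ and have no selected literals. Only $R$-literals are eligible in the new clauses. So the only new inferences are between new clauses, on $R$.

**Proposition 13 (Bounded Definitions).** *Let $N$ be subsumption-saturated and let $\theta(\vec x)$ be a bounded formula over its predicates. One can compute a subsumption-saturated $N'\supseteq N$ with a predicate $R$ such that every model of $N$ has exactly one expansion to a model of $N'$, and $R(\vec x)\leftrightarrow\theta(\vec x)$ holds in it.*

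*Proof.* By induction on $\theta$, it suffices to treat two cases.

If $\theta$ is quantifier-free, add the clause forms of $\theta\to R(\vec x)$ and $R(\vec x)\to\theta$. Consider instances $C\lor R(\vec a)$ and $\neg R(\vec a)\lor D$. Falsity of $C$ implies $\theta(\vec a)$, and falsity of $D$ implies $\neg\theta(\vec a)$. So their resolvent is a tautology.

For the formula $\exists z\,(0\le z<y\land P(\vec x,z))$, add
$$\begin{aligned}
0\le z<y&\parallel\neg P(\vec x,z)\lor R(\vec x,y),&&\text{(D1)}\\
y\le0&\parallel\neg R(\vec x,y),&&\text{(D2)}\\
y\ge0&\parallel\neg R(\vec x,y+1)\lor R(\vec x,y)\lor P(\vec x,y).&&\text{(D3)}
\end{aligned}$$
By induction on $y$, these clauses hold exactly when $R$ has the required meaning. D1 and D2 have no resolvent. D1 and D3 give $\neg P(\vec x,z)\lor R(\vec x,y)\lor P(\vec x,y)$ with $0\le z\le y$. This is a tautology if $z=y$, and contains an instance of D1 otherwise. ∎

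For unbounded quantifiers we use Rosser's idea of comparing witnesses.

**Proposition 14 (Separation).** *Let $N$ be subsumption-saturated and let $\theta_0(\vec x,z),\theta_1(\vec x,z)$ be bounded formulas. Suppose that the sets $W_i=\{\vec x\mid\exists z\ge0\ \theta_i(\vec x,z)\}$ are disjoint in every model of $N$. One can compute a subsumption-saturated $N'\supseteq N$ with a fresh predicate $Q$ that has the following property. A model of $N$, together with an interpretation of $Q$, expands to a model of $N'$ if and only if $W_1\subseteq Q$ and $W_0\cap Q=\emptyset$.*

*Proof.* Define predicates $P_i$ for $\theta_i$ by Proposition 13. Define $R_i(\vec x,y)$ as $\exists z\,(0\le z<y\land P_i(\vec x,z))$ by D1–D3. Then add
$$\begin{aligned}
z_1\ge0&\parallel\neg P_1(\vec x,z_1)\lor R_0(\vec x,z_1)\lor Q(\vec x),\\
z_0\ge0&\parallel\neg P_0(\vec x,z_0)\lor R_1(\vec x,z_0+1)\lor\neg Q(\vec x).
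\end{aligned}$$
If $z_0<z_1$, a resolvent of these contains $\neg P_0(\vec x,z_0)\lor R_0(\vec x,z_1)$. Otherwise it contains $\neg P_1(\vec x,z_1)\lor R_1(\vec x,z_0+1)$. Both are instances of D1.

By disjointness, $R_0(\vec x,\cdot)$ is false for $\vec x\in W_1$, and $R_1(\vec x,\cdot)$ is false for $\vec x\in W_0$. So the two clauses say precisely $W_1\subseteq Q$ and $W_0\cap Q=\emptyset$. ∎

Neither proposition adds an empty clause or a selected literal. If the given formulas use only difference constraints, so do the new clauses.

**Theorem 15 (Model Classes).** *Let $\mathcal K$ be a class of interpretations over $\mathbb Z$ of a finite set $\Sigma$ of predicates, at least one of positive arity. The following are equivalent.*

1. *$\mathcal K$ is nonempty and effectively closed.*
2. *$\mathcal K$ consists of the restrictions to $\Sigma$ of the models of a saturated set $N$ over LIA with $\square\notin N$.*
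3. *The same holds with $N$ subsumption-saturated and one predicate per stratum.*

*The set in (3) can be computed from a program for a tree defining $\mathcal K$. Its only selected literals are those of M6.*

*Proof.* Clearly (3) implies (2).

Assume (2). Then $\mathcal K\ne\emptyset$ by Proposition 5. Enumerate the instances of $N$. Let $\mathcal T$ contain a bit string $\sigma$ if the partial $\Sigma$-interpretation it describes is propositionally consistent with the instances found in the first $|\sigma|$ steps. This is a computable tree. By propositional compactness its paths are the members of $\mathcal K$. This proves (1).

Now let $\mathcal T$ be a computable tree whose paths form $\mathcal K\ne\emptyset$. We build $N$ in four steps.

*Step 1: arithmetic.* Start with $M$. The right-hand side of equivalence (1) is a bounded formula, and $xy+u=z$ holds exactly when neither side is greater. Proposition 13 thus provides predicates for the graphs of $+$ and $\cdot$ on $\mathbb N$. By (F1), Proposition 14 can from now on be applied to disjoint sets that are uniformly c.e. in a predicate already introduced.

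*Step 2: directions.* Identify bit strings with natural numbers. Let $d(\sigma)$ be the least $\ell\ge|\sigma|$ such that no string of length $\ell$ in $\mathcal T$ extends $\sigma$. Let $d(\sigma)=\infty$ if there is no such $\ell$. The sets
$$W_1=\{\sigma\mid d(\sigma0)<d(\sigma1)\},\qquad W_0=\{\sigma\mid d(\sigma1)<d(\sigma0)\}$$
are c.e. and disjoint. Introduce a predicate $Q$ that ranges over all their separators.

Every $Q$ determines a bit sequence $\pi_Q$. Start from the empty string, and at $\sigma$ append $1$ if $Q(\sigma)$ holds and $0$ otherwise. The root has $d=\infty$. If $d(\sigma)=\infty$, the same holds for at least one child of $\sigma$, and a separator always chooses such a child. Hence $\pi_Q$ is a path of $\mathcal T$.

Every path $\pi$ arises in this way. Let $Q$ follow $\pi$ on the prefixes of $\pi$ and agree with $W_1$ elsewhere. This is a separator, because $d=\infty$ on all prefixes of $\pi$.

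*Step 3: the path.* The positions where $\pi_Q$ has a $1$, and those where it has a $0$, form disjoint sets that are uniformly computable from $Q$. Separating them gives a predicate $X$ that agrees with $\pi_Q$ on $\mathbb N$.

*Step 4: decoding.* For $P\in\Sigma$, the tuple $\vec a$ should belong to $P$ exactly when $X$ holds at the index of the atom $P(\vec a)$. Distinguish the signs of the arguments, and obtain their absolute values with constraints $y=x$ and $y=-x$. By (F1), both this condition and its negation have the form $\exists z\ge0\ \theta$ with $\theta$ bounded. Proposition 14 forces $P$ to have the required value.

The restrictions to $\Sigma$ of the models of the resulting set are exactly the members of $\mathcal K$. ∎

The construction gives a subsumption-saturated set for every computable tree, even a finite one. The tree in the proof of (2)⇒(1) can be formed for any clause set. Combining the two gives the following.

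**Corollary 16.** *From any finite clause set $N_0$ over LIA one can compute a subsumption-saturated set $N$, using selection, with $\square\notin N$. If $N_0$ is satisfiable, its models are exactly the restrictions of the models of $N$ to the predicates of $N_0$.*

If $N_0$ has only nullary predicates, first add an unconstrained unary one. Thus, over the integers, constructing models for saturated sets is as hard as constructing them for arbitrary satisfiable sets.

### 4.3 Rational and Real Arithmetic

Let $\mathcal U$ be $\mathbb Q$ or $\mathbb R$. The integers are not definable in LQA or LRA. We replace them by a partition of the line into intervals, which a saturated set can force.

Take predicates $H\prec B$. Read $\neg H(u)$ as "$u$ is a marker" and $B(x,y)$ as "there is a marker in $(x,y]$". Let $N_{\mathrm{cell}}$ consist of the following clauses, with the negative literal of C3 selected.

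| | Constraint | Clause |
|---|---|---|
| C1 | $u<v<u+1$ | $H(u)\lor H(v)$ |
| C2 | $x<u\le y$ | $H(u)\lor B(x,y)$ |
| C3 | | $\neg H(u)\lor B(u-1,u+1)$ |
| C4 | $y\le x$ | $\neg B(x,y)$ |
| C5 | | $\neg B(x,z)\lor B(x,y)\lor B(y,z)$ |
| C6 | $z\le x+1$ | $\neg B(x,y)\lor\neg B(y,z)$ |
| C7 | $u\le y,\ z<u+1$ | $H(u)\lor\neg B(y,z)$ |
| C8 | $y<u\le x+1$ | $H(u)\lor\neg B(x,y)$ |

**Proposition 17.** *$N_{\mathrm{cell}}$ is subsumption-saturated. For each of its models there is a monotone map $c\colon\mathcal U\to\mathbb Z$ such that $c(0)=0$ and*
$$B(x,y)\iff c(x)<c(y),\qquad c(x+1)\le c(x)+1\le c(x+2).$$
*In particular, $c$ maps the integers onto $\mathbb Z$.*

*Proof.* The generating clauses are C1, on $H$, and C2, on $B$.

- C1 and C3 give $H(v)\lor B(u-1,u+1)$ with $|u-v|<1$, an instance of C2.
- C2 and C4 have no resolvent.
- C2 and C5 give $H(u)\lor B(x,y)\lor B(y,z)$ with $x<u\le z$. This contains an instance of C2, whether $u\le y$ or $u>y$.
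- C2 and C6 give an instance of C7 or C8.
- C2 and C7 give $H(u)\lor H(v)$ with $u\le y<v\le z<u+1$, an instance of C1.
- C2 and C8 give $H(v)\lor H(u)$ with $x<v\le y<u\le x+1$, again an instance of C1.

In a model, put $x\sqsubseteq y$ if $\neg B(y,x)$. This relation contains $\le$ by C4 and is transitive by C5. It is therefore a total preorder whose classes are intervals, and $B$ is its strict part. By C6, an interval $[x,x+1]$ meets at most two classes. By C2 and C3, $B(u-1,u+1)$ holds for every $u$, whatever the value of $H(u)$. So the classes are ordered like $\mathbb Z$. Let $c$ number them consecutively, with $c(0)=0$. ∎

**Proposition 18 (Transfer).** *Let $N$ be subsumption-saturated over $\mathbb Z$, with only difference constraints and $\square\notin N$. Over $\mathbb Q$ and over $\mathbb R$ there is a saturated set $N^*$ with $\square\notin N^*$ such that the integer atoms of any model of $N^*$ compute a model of $N$.*

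*Proof.* We first prepare $N$. Delete clauses without instances. Add $\neg P(\vec x)\lor P(\vec x)$ for every predicate $P$. Resolution with such a clause only reproduces the other premise, and now every resolvent contains an instance of $N$. Finally, give every argument position in each clause its own variable, moving the equalities into the constraint.

Each difference constraint $\Lambda(\vec x)$ has a quantifier-free translation $\Lambda^*(\vec x)$ over $B$ that expresses $\Lambda(c(\vec x))$ in all models of $N_{\mathrm{cell}}$. To see this, note that $c(t+j)-c(t)$ is the number of $i\in\{0,\dots,j-1\}$ with $B(t+i,t+i+1)$. For $k\ge0$,
$$c(s)<c(t)+k\iff\bigvee_{j=0}^{2k}\big(c(t+j)-c(t)=k\ \land\ B(s,t+j)\big).$$
For $k<0$, first rewrite $s<t+k$ as $\neg(t<s+1-k)$.

Take nullary predicates $T_1\prec T_2$, above $B$ and below all predicates of $N$. The set $N^*$ contains $N_{\mathrm{cell}}$ and the unit clauses $T_1$ and $T_2$. For each $\Lambda\parallel C$ in $N$ and each clause $G$ of a conjunctive normal form of $\neg\Lambda^*$, it also contains the *translated clause*
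$$C\lor G\lor\neg T_i.$$
Here $i=1$ if $C$ is generating and $i=2$ otherwise. The selection is that of $C$, so the eligible literals are those of $C$.

*Saturation.* Inferences within $N_{\mathrm{cell}}$ are covered by Proposition 17. Every other resolvent comes from two translated clauses and has the form
$$E=C_1\lor C_2\lor G_1\lor G_2\lor\neg T_1\lor\neg T_2.$$
Suppose an interpretation satisfies all instances $\preceq E$ and falsifies $E$. It satisfies $N_{\mathrm{cell}}$, so it has a map $c$. Since $G_1$ and $G_2$ are false, applying $c$ to the $N$-literals of the two premises gives instances of $N$. Their resolvent is contained in $c(C_1\lor C_2)$. So $c(C_1\lor C_2)$ contains an instance $C'\beta$ of some clause $\Lambda'\parallel C'$ of $N$.

For each literal of $C'$, choose a preimage in $C_1\lor C_2$ of its $\beta$-instance. As no variable occurs twice in $C'$, these choices define an assignment $\gamma$ with $C'\gamma\subseteq C_1\lor C_2$. Extend $\gamma$ to the remaining variables so that $c\circ\gamma=\beta$.

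Then $(\Lambda')^*\gamma$ is true, so some translated instance $C'\gamma\lor G'\gamma\lor\neg T_i$ is false. This instance is smaller than $E$. It lacks one of $\neg T_1,\neg T_2$, and its only literals outside $E$ are $B$-literals, which are smaller than both. This is a contradiction.

*Models.* Given a model of $N^*$, compute $c$ on the integers from $B$. For each $n\in\mathbb Z$, search for an integer $s(n)$ with $c(s(n))=n$. Interpret $P(\vec n)$ by the truth value of $P(s(\vec n))$. If $\beta$ satisfies the constraint $\Lambda$ of a clause $\Lambda\parallel C$, then $s\circ\beta$ satisfies $\Lambda^*$. The translated clauses therefore make $C\beta$ true. ∎

**Theorem 19 (No Computable Model).** *Over each of LIA, LQA and LRA there is a saturated set $N$, using selection, with $\square\notin N$, such that the integer atoms of every model compute a completion of PA. In particular, $N$ is satisfiable and has no computable model. Over LIA it can be chosen subsumption-saturated.*

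*Conversely, every completion of PA computes the rational atoms of some model of any saturated set without the empty clause.*

*Proof.* Apply Steps 1–3 of Theorem 15 to the tree of (F3). These steps use only difference constraints, and in every model $X\cap\mathbb N$ codes a completion of PA. This settles LIA, and Proposition 18 settles LQA and LRA. The sets are satisfiable by Proposition 5.

For the converse, the models of a saturated set over $\mathbb Z$ or $\mathbb Q$ form a nonempty effectively closed class, by the argument in Theorem 15. So (F3) applies. Over $\mathbb R$, the set has a model, hence one over $\mathbb Q$, and (F3) applies to its models over $\mathbb Q$.

Each of these extends to $\mathbb R$ by propositional compactness. Given finitely many real instances, choose a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that fixes $1$ and is close enough to the identity on the values involved to preserve their constraints. Pulling back the rational model along this map satisfies these instances and changes no rational atom. ∎

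### 4.4 Resolution without Selection

The *instance-wise rule* has no selection and uses the ordering with one predicate per stratum. It resolves two instances only on their greatest literals. It differs from the rule of [5] in that groundings which violate the constraint play no part in determining maximality.

**Proposition 20.** *Theorems 15 and 19 hold for the instance-wise rule, with no selected literals.*

*Proof.* Let $\{t_0,t_1\}=\{0,1\}$ with $t_0\prec_{\mathcal U}t_1$. Merge $F$ and $S$ into one predicate $P$, writing $F(\vec x)$ as $P(t_0,\vec x)$ and $S(\vec x)$ as $P(t_1,\vec x)$. Merge $H$ and $B$ in the same way, padding $H$ with an argument $0$. The literals are now ordered as
$$F\prec S\prec\neg F\prec\neg S,\qquad H\prec B\prec\neg H\prec\neg B.$$
The formerly selected literals are greatest in the instances of M6 and C3, and of the translations of M6. In every other instance, too, the greatest literal is one that was eligible before. So there are no new inferences.

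The redundancy arguments for these sets used only tautologies, inclusion of clauses, and the fact that $H$- and $B$-literals lie below $\neg T_1$ and $\neg T_2$. They remain valid. The converse directions use saturation only to obtain satisfiability, which follows from the completeness of ground ordered resolution [2]. ∎

If numerals may remain in atoms, as under the weak abstraction of [4], these comparisons can be made without inspecting any constraint.

There remains the rule of Definition 2 with no selection. The Horn construction for this rule carries over to other decidable constraint theories. The next result excludes an equally general construction beyond Horn. Let $\mathrm{LIA}_{\exp}$ be the theory of $(\mathbb Z,<,+,2^x)$, with $2^x=0$ for $x<0$. It is decidable [18].

**Theorem 21.** *Over $\mathrm{LIA}_{\exp}$, Theorem 15 holds for the rule of Definition 2 with no selected literals. In particular, some subsumption-saturated set over this theory, without selection and without the empty clause, has no computable model.*

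*Proof.* Only Step 1 used selection. Addition is available in constraints, so it suffices to force multiplication in another way.

For each $k\ge0$ put $\ell=\ell_k=2^{4k+4}$. We force a partition of $\mathbb N$ into intervals, called *blocks*, with lengths in $[\ell,2\ell]$. A *state* is a pair $(x,r)$ with $0\le r<2\ell$ such that $x-r=0$ or $x-r\ge\ell$. It says that $x$ has offset $r$ in its block. Its *successors* are $(x+1,r+1)$ if $r+1<2\ell$, and $(x+1,0)$ if $r+1\ge\ell$.

Reachability is a partial order $\le$ on states, with least element $(0,0)$. It can be written as a constraint. Put $t=(x'-r')-(x-r)$ and $b=\max(\ell,r+1)$. The sums of block lengths are $0$ and all numbers $\ge\ell$, so
$$(x,r)\le(x',r')\iff(t=0\land r\le r')\ \lor\ b\le t\le2\ell\ \lor\ t\ge b+\ell.$$

Use one predicate $F(k,s)$, suppressing $k$, and the following clauses:

- $F(s)\lor F(s')$ for incomparable states $s,s'$;
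- $\neg F(0,0)$;
- $F(s)\lor L_1\lor L_2$, where $s_1,s_2$ list the successors of $s$, possibly with repetition. Each $L_i$ is $\neg F(s_i)$, or $F(q_i)$ for a state $q_i$ incomparable with $s_i$. At least one $L_i$ is negative.

Only the first kind is generating, and it has no resolvent with the second. A resolvent with the third kind is of that kind again, or has the form $F(s)\lor F(q_1)\lor F(q_2)$. Suppose $s,q_1,q_2$ were pairwise comparable. Then both $q_i$ lie strictly above $s$, since $q_i\le s$ would give $q_i\le s_i$. The smaller of $q_1,q_2$ is then reachable from some successor $s_j$. Hence $s_j\le q_j$, a contradiction. So the resolvent contains a clause of the first kind, and the set is subsumption-saturated.

In a model, the states with $F$ false form a chain. It contains $(0,0)$ and a successor of each of its members. Distinct states with the same $x$ are incomparable, so the chain describes a partition into blocks. Write $k\,\varepsilon\,x$ if the offset of $x$ in the $k$-th partition is at least $\ell_k/2$. This is a bounded formula, since the offset is at most $x$.

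Every interval of $4\ell_k$ natural numbers contains a whole block of the $k$-th partition. It therefore contains an interval of $\ell_k/2$ numbers on which $k\,\varepsilon\,x$ is true, and one on which it is false. Moreover $\ell_{k+1}/2\ge4\ell_k$. Descending from $k=n$ to $k=0$, we see that every subset of $[0,n]$ equals $\{k\le n\mid k\,\varepsilon\,x\}$ for some $x$.

For $y\ge1$, a bounded formula says that $x$ codes the multiples of $y$ on $[0,z]$. It requires that, within this range, $0$ is a member, no number strictly between $0$ and $y$ is, and numbers differing by $y$ agree. Hence both $y\mid z$ and its negation have the form $\exists x\ge0\ \theta$ with $\theta$ bounded. Proposition 14 provides a predicate for divisibility.

Finally, $y^2+y$ is the least common multiple of $y$ and $y+1$ for $y\ge1$, and $(x+y)^2=x^2+y^2+2xy$. So the graph of multiplication has the form $\exists z\ge0\ \theta$ with $\theta$ bounded. Its complement has this form too, because multiplication is total. One more application of Proposition 14 completes Step 1. ∎

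## 5 Conclusion

For hierarchic ordered resolution with selection, finite saturation does not guarantee an effective model beyond the Horn fragment. Even the atom test can fail in every model, over the integers, the rationals and the reals (Theorem 19). Over the integers, and up to auxiliary predicates, saturated sets describe every model class that satisfiable sets describe (Corollary 16). Depth identifies what can still be constructed: symbolic models at depth 0, clause evaluation at depth 1, and the atom test at depth 2. Over the integers these bounds are exact (Theorems 9 and 12).

**Future Work.** We have not settled whether sets saturated over linear arithmetic by the rule of [5], with neither selection nor attention to constraints, always have computable models. By Theorem 21, a positive answer must use more than decidability of the constraint theory. At depth 1, our construction evaluates clauses, but it provides neither an equivalence test nor evaluation of formulas with quantifier alternation. The exact depth thresholds over the rationals and reals also remain to be determined.
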